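# Exponential Stage Costs Can Destabilize Input-Constrained Linear MPC at Every Long Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies model predictive control (MPC) without terminal constraints for linear systems with box input constraints. Lei, Siriya, Nešić and Pu showed that an exponential stage cost gives a state-independent stabilizing horizon when $\|A\|\le1$. We prove that this condition has no slack, even among Lyapunov-stable plants. For every $\epsilon>0$, we construct a controllable four-state plant with $\sup_t\|A^t\|\le1+\epsilon$ on which the exponential cost produces unbounded trajectories for every sufficiently long finite horizon $N$. With Gaussian noise, dither and least-squares learning, the certainty-equivalence MPC then diverges almost surely. Without noise, the largest ball of attraction has radius $N^3$ up to logarithmic factors. Another choice of plant frequency makes this radius at most barely superlinear in $N$ along a subsequence. The cause is the growth of the cost. Among power series in $\|x\|$ that start with a quadratic term and have nonnegative coefficients, exactly the polynomials admit a globally stabilizing horizon for every controllable Lyapunov-stable plant.

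## I. INTRODUCTION

Model predictive control enforces input limits by solving a constrained finite-horizon problem at every step. An unbounded disturbance eventually drives the state out of every compact set, so one horizon has to work for all states. If the plant is also unknown, the cost must be chosen without knowing a Lyapunov function of the plant. This paper asks which stage costs meet both requirements.

The relevant stability results fall into three groups. The first builds terminal ingredients from the model. For example, a cubic terminal cost gives global stability for neutrally stable plants [2]. The second omits terminal ingredients and lengthens the horizon [3], [4], [5], or weights its tail [6]. Under input constraints, these guarantees generally hold on bounded sets.

The third approach shapes the stage cost so that the optimal cost is globally bounded by a multiple of it. Lei, Siriya, Nešić and Pu [1, Lemma 3] achieve this with the cost $(e^{\|x\|}-1)^2$, and obtain a state-independent horizon when $\|A\|\le1$. They combine this MPC with least-squares estimation and a switch to the saturated deadbeat law of [7], and derive high-probability state bounds.

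The condition $\|A\|\le1$ depends on the coordinates. Every Lyapunov-stable matrix satisfies it in some Euclidean norm, but that norm depends on the unknown plant. One would therefore hope that a slightly wrong norm only requires a longer horizon. The negative results we know do not address this. Quadratic costs can fail for nonlinear plants [8], and global stability of linear MPC is undecidable already at horizon one [9].

Motivated by this gap, we determine how far the exponential-cost design extends. The contributions are as follows.

**(1)** We construct a Lyapunov-stable plant, arbitrarily close to satisfying $\|A\|\le1$, on which every superpolynomial cost (defined in Section II) fails for all long horizons. Horizon one stabilizes the same plant globally. Under full-support noise and any consistent estimator, divergence occurs almost surely from every initial state.

**(2)** For the exponential cost, we show that the region of attraction depends on the arithmetic of the plant frequency. For a badly approximable frequency, its inner radius lies between $c(N/\ln N)^3$ and $CN^3$. Given any $f(N)\to\infty$, there is a frequency for which the radius is at most $Nf(N)$ infinitely often.

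**(3)** We prove the converse for costs of polynomial growth. For power-series costs, this gives an exact characterization.

The mechanism is related to the failure of sign subgradient descent on nonsmooth functions [10]. A steep cost reacts only to the highest predicted peak, and a saturated input uses only the sign of that peak's gradient. In our example the cost is smooth, every optimization is solved exactly, and the state escapes to infinity.

*Notation:* $\|\cdot\|$ is the Euclidean norm or its induced norm, $|\cdot|$ is the complex modulus, and $s_+=\max\{s,0\}$. Positive constants $c,C$ may change between occurrences. Unless stated otherwise, they do not depend on the horizon or the state. GAS means globally asymptotically stable.

## II. PROBLEM SETUP

We consider
$$x_{t+1}=Ax_t+Bu_t,\qquad x_t\in\mathbb R^n,\quad u_t\in\mathbb U=[-U,U]^m,\quad U>0. \tag{1}$$

**Assumption 1** (Plant). The pair $(A,B)$ is controllable and $\sup_{t\ge0}\|A^t\|<\infty$.

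**Assumption 2** (Cost). The stage cost is $\ell(x,u)=\phi(\|x\|)+u^\top Ru$ with $R\succ0$. The function $\phi\in C^2([0,\infty))$ satisfies $\phi(0)=\phi'(0)=0$ and $\phi''>0$. Its *growth index* satisfies
$$\iota(r):=r\phi''(r)/\phi'(r)\ge1\qquad(r>0).$$

We call $\phi$ *polynomial-type* if $\iota$ is bounded, and *superpolynomial* if $\iota(r)\to\infty$. The cost of [1] is $\phi_e(r)=Q(e^r-1)^2$ with $Q>0$. Its index satisfies $\iota(r)\ge\max\{1,2r\}$.

Integration gives
$$\frac{\phi'(s)}{\phi'(r)}=\exp\int_r^s\frac{\iota(v)}{v}\,dv. \tag{2}$$
Hence $\phi'(r)/r$ is nondecreasing and $\phi(r)\ge\phi''(0)r^2/2$. If $\iota\le p-1$, then $r\phi'(r)\le p\phi(r)$, and $\phi(\lambda r)\le\lambda^p\phi(r)$ for $\lambda\ge1$.

**MPC Problem.** For a model $\hat\Theta=[\hat A\ \hat B]$, solve
$$\min_{\hat u\in\mathbb U^N}\ \sum_{t=0}^{N-1}\ell(\hat x_t,\hat u_t)+\phi(\|\hat x_N\|),\qquad \hat x_0=x,\quad \hat x_{t+1}=\hat A\hat x_t+\hat B\hat u_t. \tag{3}$$

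The minimizer is unique and continuous in $(x,\hat\Theta)$. Its first entry is denoted by $\pi_N(x,\hat\Theta)$. For the true model $\Theta^*=[A\ B]$, we write $\pi_N(x)$ for the policy, $V_N$ for the optimal value, and $V_\infty\ge V_N$ for the infinite-horizon value. Let $\operatorname{rad}(N)$ be the supremum of all $r$ such that (1) under $\pi_N$ converges to zero whenever $\|x_0\|\le r$.

**Remark 1.** In [1], problem (3) is applied to the *$\kappa$-step lift* $(A^\kappa,[A^{\kappa-1}B\ \cdots\ B])$, with $\kappa$ large enough for the input matrix to have full row rank. The family constructed below is closed under lifting, so it covers that formulation as well as ordinary MPC.

**Objective:** Determine for which $\phi$ a finite horizon makes (1) GAS for every plant in Assumption 1, and quantify the failure when none does.

## III. A RESONANT PLANT AND THEORETICAL RESULTS

This section gives the construction and the results. Proofs are deferred to Section IV and the Appendix.

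### A. The Resonant Plant

Fix $\epsilon\in(0,1]$ and put $\beta=\epsilon/8$. Equip the real vector space $\mathbb C^2$ with the inner product
$$\langle(y,z),(y',z')\rangle=\operatorname{Re}(y\bar y'+z\bar z')+\epsilon\operatorname{Re}(y+z)\operatorname{Re}(y'+z'). \tag{4}$$
An orthonormal basis identifies this space with Euclidean $\mathbb R^4$. Let $\Lambda_\theta(y,z)=(e^{i\theta}y,e^{3i\theta}z)$. For irrational $\omega/\pi$ and arbitrary angles $\vartheta_1,\dots,\vartheta_m$, the *resonant plant* is
$$A=\Lambda_\omega,\qquad B=[b_1\ \cdots\ b_m],\qquad b_j=\Lambda_{\vartheta_j}(1,\beta). \tag{5}$$

Its four eigenvalues are distinct and each is actuated, so it is controllable. Since $|y|^2+|z|^2\le\|(y,z)\|^2\le(1+2\epsilon)(|y|^2+|z|^2)$, we have
$$\|A^t\|\le1+\epsilon\qquad\text{for all }t\in\mathbb Z.$$

The *basic plant* is the case $m=1$, $\vartheta_1=0$. Its $\kappa$-step lift is a resonant plant with frequency $\kappa\omega$.

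Recall that $\omega/\pi$ is *badly approximable* if $\inf_{l\ge1}l\operatorname{dist}(l\omega/\pi,\mathbb Z)>0$. Quadratic irrationals have this property, and it is preserved by lifting.

### B. Theoretical Results

**Theorem 1** (Divergence). Consider (5) with $\omega/\pi$ badly approximable. There exist $N_0$ and $C_0$, depending only on the plant, with the following property. Let $N\ge N_0$ and $U>0$, and let the cost satisfy Assumption 2 and
$$\liminf_{r\to\infty}\iota(r)>C_0N^2\ln N.$$
Then, under $\pi_N$, every $x_0$ in some nonempty open set gives $\liminf_t\|x_t\|/t>0$. In particular, a superpolynomial cost fails for every $N\ge N_0$.

To include noise and learning, consider
$$x_{t+1}=Ax_t+B\pi_N(x_t,\hat\Theta_t)+d_t. \tag{6}$$
Here $x_t$ and $\hat\Theta_t$ are adapted to a filtration $(\mathcal F_t)$, and $d_t$ is $\mathcal F_{t+1}$-measurable and independent of $\mathcal F_t$.

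**Theorem 2** (Almost sure divergence). Take the plant of Theorem 1, a superpolynomial cost and $N\ge N_0$. Let the $d_t$ be identically distributed, with zero mean, finite variance and support $\mathbb R^4$. Then, for every $x_0$, we have $\|x_t\|\to\infty$ almost surely on the event $\{\hat\Theta_t\to\Theta^*\}$.

**Corollary 1** (Least-squares learning). Take the basic plant with $\omega/\pi$ badly approximable, and add i.i.d. zero-mean Gaussian noise with nonsingular covariance. Every $\kappa$ steps, solve (3) with cost $\phi_e$ for the lift of the regularized least-squares estimate. Apply the resulting inputs with an added i.i.d. dither, uniform on $[-v_{\max},v_{\max}]$ with $v_{\max}>0$. For all sufficiently large $N$ and every $x_0$, we have $\|x_{\kappa k}\|\to\infty$ almost surely as $k\to\infty$.

**Remark 2.** This controller is Algorithm 1 of [1] with its switch removed. The switch is introduced there to obtain Lipschitz dependence on the parameters. Corollary 1 shows that, once $\|A\|$ may exceed one, it cannot be dropped without losing stability. Our results do not contradict [1], which assumes $\|A\|\le1$. They make no claim against the switched controller.

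**Theorem 3** (Region of attraction). Consider (5) with the cost $\phi_e$ and any $Q,R,U$.

1. If $\omega/\pi$ is badly approximable, then for all large $N$,
$$c\,(N/\ln N)^3\le\operatorname{rad}(N)\le CN^3. \tag{7}$$
2. For every $\epsilon\in(0,1]$ and every function $f(N)\to\infty$, there is an irrational $\omega/\pi$ such that $\operatorname{rad}(N)\le Nf(N)$ for infinitely many $N$.

MPC with the terminal constraint $\hat x_N=0$ is already feasible on a ball of radius $cN$, by Lemma 4 below. Part 2 says that the exponential cost cannot guarantee an improvement on this by any prescribed unbounded factor.

The failure is not monotone in the horizon, but it can be extended to all horizons.

**Proposition 1.**

1. The basic plant is GAS under $\pi_1$ for every cost in Assumption 2.
2. For every $\epsilon\in(0,1]$ and $\kappa\ge1$, there is a controllable plant with seven states, two inputs and $\sup_t\|A^t\|\le1+\epsilon$ with the following property. For every superpolynomial $\phi$, every diagonal $R\succ0$ and **every** $N\ge1$, MPC for its $\kappa$-step lift has an unbounded trajectory.

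The next theorem shows that the growth of the cost is responsible.

**Theorem 4** (Converse). Under Assumptions 1 and 2, if $\phi$ is polynomial-type, then (1) is GAS under $\pi_N$ for all sufficiently large $N$.

**Corollary 2.** Let $\phi(r)=\sum_{k\ge2}a_kr^k$ converge for all $r$, with $a_k\ge0$ and $a_2>0$. Let $R$ be a fixed positive multiple of the identity, and fix $\epsilon\in(0,1]$. The following are equivalent:

1. $\phi$ is a polynomial.
2. Every plant in Assumption 1 is GAS under $\pi_N$ for all large $N$.
3. Every controllable plant with $\sup_t\|A^t\|\le1+\epsilon$ is GAS under $\pi_N$ for some $N$.

**Remark 3.** The proof in [1] rests on a global bound $V_\infty(x)\le\gamma\phi(\|x\|)$. For the scalar integrator, $V_\infty(r)\ge U^{-1}\int_0^r\phi$, so this bound forces exponential growth. Within the class of Corollary 2, any cost that delivers this certificate therefore fails on some Lyapunov-stable plant.

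## IV. PROOF OF MAIN RESULTS

Section IV-A shows that the controller increases an instability function over blocks of steps. Section IV-B deduces the divergence results. Sections IV-C and IV-D prove the stability results.

In Sections IV-A and IV-B we rescale so that $U=1$. This replaces $\phi(r)$ by $\phi(Ur)$ and $R$ by $U^2R$.

### A. Outward Drift

Write an initial state $x_0=(y_0,z_0)$ with $z_0\ne0$ as
$$x_0=\rho\Lambda_{\theta_0}(\xi,1),\qquad\rho=|z_0|.$$
Put $\theta_t=\theta_0+t\omega$ and
$$g(\theta)=\cos3\theta+\operatorname{Re}(\xi e^{i\theta}),\qquad h_t=|g(\theta_t)|.$$
The free motion satisfies
$$\|A^tx_0\|^2=\rho^2(1+|\xi|^2+\epsilon h_t^2). \tag{8}$$

For small $\xi$, the $\pi$-periodic function $|g|$ has three peaks per period, near the multiples of $\pi/3$. Decompose $\theta_t=\alpha_t+\delta_t$ with $\alpha_t\in\frac\pi3\mathbb Z$ and $|\delta_t|\le\pi/6$. Set
$$s_t=e^{3i\alpha_t}\in\{\pm1\},\qquad\zeta_t=e^{4i\alpha_t}.$$
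The *label* $\zeta_t$ is a cube root of unity. It identifies the peak nearest to $\theta_t$.

Fix $\eta=\beta/200$ and constants $a\in(0,1]$, $D\ge1$. Consider integers $q\le N\le L$ and a margin $0<\tau\le q^{-2}$. The *window* at step $k$ is $\{k+1,\dots,k+N\}$. A time $t$ in it is *leading* if $h_t$ is within $\tau$ of the maximum of $h$ over the window.

**Definition 1.** The tuple $(q,N,L,\tau)$ is *regular* if the following hold.

- **(R1)** Any $N$ consecutive multiples of $\omega$ come within $D/q$ of every angle modulo $\pi$.
- **(R2)** For every $\theta_0$ and every $|\xi|\le a/q$, all but at most $\eta L$ of the steps $0,\dots,L-1$ are covered by at most $L/\sqrt q$ disjoint intervals of steps. Within each interval, the leading times of all windows have one common label.

Call a time $t$ *high* if $h_t\ge\max|g|-(5D^2+1)/q^2$.

**Lemma 1.** Suppose that (R1) holds, $|\xi|\le1/q$ and $q$ is large. Then every leading time is high, and every high time satisfies
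$$h_t=\cos3\delta_t+\operatorname{Re}(\xi\zeta_te^{i\delta_t}),\qquad|\delta_t|\le\frac Cq,\qquad\operatorname{Re}(\xi\zeta_t)\ge\frac{|\xi|}2-\frac C{q^2}, \tag{9}$$
where $C$ depends only on $D$.

*Proof.* Since $|g''|\le10$, condition (R1) puts the maximum over each window within $5D^2/q^2$ of $\max|g|$. Hence leading times are high.

Let $\mu=\max_{\zeta^3=1}\operatorname{Re}(\xi\zeta)$, so that $\mu\ge|\xi|/2$. Evaluating $g$ at multiples of $2\pi/3$ gives $\max|g|\ge1+\mu$. For every $t$,
$$s_tg(\theta_t)=\cos3\delta_t+\operatorname{Re}(\xi\zeta_te^{i\delta_t})\ge-1/q.$$
At a high time, this quantity must therefore equal $h_t$. Using $1-\cos3\delta\ge3\delta^2$ for $|\delta|\le\pi/6$, we obtain
$$3\delta_t^2+\big[\mu-\operatorname{Re}(\xi\zeta_t)\big]\le(5D^2+1)/q^2+|\delta_t|/q.$$
The bracket is nonnegative, so both inequalities in (9) follow. ∎

The arithmetic of $\omega$ enters through the next lemma, proved in the Appendix.

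**Lemma 2** (Regular tuples).

1. If $\omega/\pi$ is badly approximable, there are $a,D,K$ such that $\big(N,N,L,a^2/(4LN)\big)$ is regular for all large $N$ and all $L\ge KN$.
2. There is an $a$, depending only on $\epsilon$, with the following property. Let $q$ be a sufficiently large power of two, let $p$ be odd, and let $\omega/\pi=p/q+1/(qP)$ for a real $P\ge q^2$. Then $(q,\lfloor aP\rfloor,\lceil P\rceil,a/q^2)$ is regular with $D=2\pi$.

Define the $A$-invariant, Lipschitz function
$$H(y,z)=\min\big\{|z|/2,\ |z|-q|y|/a\big\}. \tag{10}$$
Large values of $H$ place the state far out in a narrow cone around the plane $y=0$.

**Lemma 3** (Outward drift). Fix a resonant plant and the constants $a,D$. There are $q_0$ and $C_*$ such that every regular tuple with $q\ge q_0$ admits $\bar\epsilon>0$ with the following property. Let $H_0$ satisfy
$$H_0\ge\frac{C_*L}\tau,\qquad\inf_{r\ge H_0}\iota(r)\ge\frac{C_*\ln N}\tau,\qquad\phi'(H_0)\ge\|R\|. \tag{11}$$
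In (6), suppose that $H(x_0)\ge H_0$, that $\|\hat\Theta_k-\Theta^*\|\le\bar\epsilon$ for $k<L$, and that
$$Z:=\max_{l\le L}\Big\|\sum_{k<l}A^{-k-1}d_k\Big\|\le\eta L.$$
Then $H(x_L)\ge H(x_0)+\beta L/12$.

*Proof.* The hypothesis gives $\rho\ge2H_0$ and $|\xi|<a/q$. Constants in this proof depend only on the plant, $a$ and $D$.

*Step 1: Only leading times matter.* Choose $\bar\epsilon$ so that $\|\hat A^l-A^l\|$ and $\|\hat A^l\hat B-A^lB\|$ are at most $\epsilon\tau/200$ for all $l\le N$. By (8), $\rho\le\|A^tx_0\|\le2\rho$. Bounded inputs and the bound on $Z$ give $\|x_k-A^kx_0\|\le CL$ for $k\le L$.

Fix a step $k<L$, and index its predictions by absolute time. For every input sequence in $\mathbb U^N$ and every $t$ in the window,
$$\|\hat x_t-A^tx_0\|\le\epsilon\tau\rho/100+CL\le\epsilon\tau\rho/32, \tag{12}$$
provided $C_*$ is large. In particular, $\rho/2\le\|\hat x_t\|\le3\rho$.

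Let $T$ maximize $h$ over the window, and let $t$ be a time that is not leading. Since $h_T\ge1/2$, equation (8) gives $\|A^Tx_0\|-\|A^tx_0\|\ge\epsilon\tau\rho/8$. By (12),
$$\|\hat x_T\|\ge(1+\epsilon\tau/48)\|\hat x_t\|.$$
For large $C_*$, (2) and (11) now imply $\phi'(\|\hat x_T\|)\ge N^2\phi'(\|\hat x_t\|)$.

*Step 2: The input is a square wave.* Let $k$ lie in an interval from (R2), with label $\zeta=\zeta(k)$. Differentiate the objective (3) with respect to the $j$th entry of its first input, and divide by $\sum_t\phi'(\|\hat x_t\|)$, summed over the window. This sum is at least $N\|R\|$, so the input cost contributes $O(1/N)$. The remaining part is a weighted average of the bounded quantities
$$\big\langle\hat x_t/\|\hat x_t\|,\ \hat A^{t-k-1}\hat b_j\big\rangle.$$
By Step 1, the times that are not leading have total weight at most $1/N$.

Put $\psi=\psi_{k,j}=\arg\zeta+\vartheta_j-\theta_{k+1}$. For a leading time, (9), (12) and the identity $s_t\Lambda_{\alpha_t}=\Lambda_{4\alpha_t}$ give
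$$\hat x_t/\rho=s_t(0,1)+O(1/q),\qquad s_t\hat A^{t-k-1}\hat b_j=\Lambda_\psi(1,\beta)+O(1/q).$$
Thus, uniformly on $\mathbb U^N$, the normalized derivative is within $O(1/q)$ of
$$\frac{\langle(0,1),\Lambda_\psi(1,\beta)\rangle}{\sqrt{1+\epsilon}}=\frac{\epsilon\cos\psi}{\sqrt{1+\epsilon}}\Big[1+\frac{1+\epsilon}8(4\cos^2\psi-3)\Big].$$
The bracket is at least $1/4$. For large $q_0$, the derivative therefore has the sign of $\cos\psi$ on all of $\mathbb U^N$ whenever $|\cos\psi|\ge\eta$. Hence
$$u_{k,j}=-\operatorname{sgn}\cos\psi_{k,j}\qquad\text{if }|\cos\psi_{k,j}|\ge\eta. \tag{13}$$

*Step 3: The third harmonic pushes outward.* Solving (6) gives
$$\Lambda_{-\theta_L}x_L=(\rho\xi,\rho)+\sum_{k<L}\sum_ju_{k,j}\Lambda_{\vartheta_j-\theta_{k+1}}(1,\beta)+\Lambda_{-\theta_0}\sum_{k<L}A^{-k-1}d_k.$$
When (13) applies, the summand equals $-(\bar\zeta e^{i\psi},\beta e^{3i\psi})\operatorname{sgn}\cos\psi$. The averages of $e^{i\psi}\operatorname{sgn}\cos\psi$ and $e^{3i\psi}\operatorname{sgn}\cos\psi$ over a period are $2/\pi$ and $-2/(3\pi)$, respectively.

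We use Weyl's theorem in its uniform form [11]. If $F$ is periodic and Riemann integrable with mean $\bar F$, then
$$\Big|\sum_{k<l}F(\psi-k\omega)-l\bar F\Big|\le\eta l+C_F\qquad\text{for all }l,\psi.$$
Apply this on each interval from (R2) to the two functions above and to the indicator of $\{|\cos\psi|<\eta\}$, whose mean is at most $\eta$. For each $j$, the errors in each complex coordinate are bounded as follows:

- The uncovered steps contribute at most $\eta L$.
- The steps with $|\cos\psi|<\eta$ contribute at most $4\eta L+CL/\sqrt q$.
- Averaging contributes at most $\eta L+CL/\sqrt q$.

The noise contributes at most $\eta L$. Let $\mathcal K$ be the set of covered steps, so that $\#\mathcal K\ge(1-\eta)L$. For large $q_0$,
$$\Lambda_{-\theta_L}x_L=\Big(\rho\xi-\frac{2m}\pi\sum_{k\in\mathcal K}\bar\zeta(k)+e_1,\ \ \rho+\frac{2m\beta}{3\pi}\#\mathcal K+e_2\Big), \tag{14}$$
with $|e_1|,|e_2|\le8m\eta L$. Since $\eta=\beta/200$, this yields
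$$|z_L|\ge\rho+\beta L/6.$$

*Step 4: The state stays in the cone.* The first entry of the minimum (10) has increased by at least $\beta L/12$. For the second entry there are two cases.

Suppose that $|\xi|\ge a/(4q)$. By (9), $\operatorname{Re}(\xi\zeta(k))\ge|\xi|/3$ for large $q$. The increment of the first coordinate in (14) then has component at most $-L/6$ in the direction of $\xi$, and modulus at most $CL$. Also, $|y_0|\ge cLq$ by (11). Thus
$$|y_L|\le|y_0|-L/6+CL^2/|y_0|\le|y_0|,$$
and the second entry increases by at least $\beta L/6$.

Suppose instead that $|\xi|<a/(4q)$. The second entry starts above $3\rho/4$ and changes by at most $CqL$. Since $\rho\ge C_*Lq^2$, it ends above $\rho/2+\beta L/12$. In both cases the claim follows. ∎

### B. Divergence

*Proof of Theorem 1.* Use Lemma 2(1) with $L=\lceil KN\rceil$, so that $\tau$ is of order $N^{-2}$. For a suitable $C_0$, the assumption on $\iota$ makes (11) hold for large $H_0$. On the nonempty open set $\{H>H_0\}$, iterating Lemma 3 gives $H(x_{jL})\ge j\beta L/12$. The conclusion follows from $\|x\|\ge2H(x)$ and the bound $\|x_{jL+l}\|\ge\|x_{jL}\|/2-CL$ for $0\le l<L$. ∎

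*Proof of the upper bounds in Theorem 3.* For $\phi_e$, the index grows at least linearly. Since $\ln N\le L$, condition (11) holds with $H_0=CL/\tau$. The state $(0,2H_0)$ diverges, so
$$\operatorname{rad}(N)\le CL/\tau.$$
With Lemma 2(1) and $L=\lceil KN\rceil$, this is the upper bound in (7).

For part 2, take $\omega/\pi=\sum_{j\ge1}2^{-k_j}$ with rapidly increasing integers $k_j$, and let $q=2^{k_j}$. Then $\omega/\pi=p/q+1/(qP)$ with $p$ odd and $P\ge2^{k_{j+1}-k_j-1}$. Choose $k_{j+1}$ so large that $P\ge q^2$ and $f(\lfloor aP\rfloor)\ge q^3$. The binary expansion is not eventually periodic, so $\omega/\pi$ is irrational. For $N=\lfloor aP\rfloor$ and large $j$, Lemma 2(2) gives
$$\operatorname{rad}(N)\le Cq^2N\le Nf(N).\qquad∎$$

*Proof of Theorem 2.* Fix $N$. Constants may now depend on $N$ and the noise law, but not on $L$. For any inputs,
$$H(x_L)\ge H(x_0)-C_1(L+Z)$$
with a constant $C_1$. Define
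$$Y=\frac{\beta L}{12}\mathbf 1_{\{Z\le\eta L\}}-C_1(L+Z)\mathbf 1_{\{Z>\eta L\}}.$$
Doob's inequality gives $\mathbb EZ^2\le CL$. It follows that $\mathbb P(Z>\eta L)\le C/L$ and $\mathbb E[(L+Z)\mathbf 1_{\{Z>\eta L\}}]\le C$. Choose $L\ge KN$ so large that $\mathbb EY>0$. Then take $\bar\epsilon$ and $H_0$ from Lemmas 2(1) and 3. Such an $H_0$ exists because $\phi$ is superpolynomial.

Successive blocks of length $L$ give i.i.d. copies $(Y_j,Z_j)$. By the strong law, there is $b>0$ such that, with probability at least $1/2$, all partial sums of the $Y_j$ exceed $-b$. Almost surely, these sums grow linearly and $Z_j/j\to0$.

Fix $t_0$ and define the events
$$\mathcal G=\{\|\hat\Theta_t-\Theta^*\|\le\bar\epsilon\ \text{for all }t\ge t_0\},\qquad\mathcal E=\{\|x_t\|\to\infty\}\cup\mathcal G^c.$$
Let $t\ge t_0$ and $H(x_t)>H_0+b$. On $\mathcal G$, Lemma 3 shows inductively that the increments of $H$ dominate the $Y_j$ as long as the partial sums exceed $-b$. Within block $j$, the norm is at least half its initial value minus $C(L+Z_j)$. Hence $\mathbb P(\mathcal E\mid\mathcal F_t)\ge1/2$ at such a state.

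The noise has full support and the inputs are bounded. From any state with $\|x_t\|\le r$, the next state therefore lies in the open set $\{H>H_0+b\}$ with probability at least some $p_r>0$. Thus, for $t\ge t_0$,
$$\mathbb P(\mathcal E\mid\mathcal F_t)\ge p_r/2\quad\text{on }\{\|x_t\|\le r\}.$$
By Lévy's zero–one law, $\mathcal E$ holds almost surely on $\{\liminf\|x_t\|<\infty\}$. On $\mathcal G$, however, $\mathcal E$ means $\|x_t\|\to\infty$. So $\|x_t\|\to\infty$ almost surely on $\mathcal G$. Taking the union over $t_0$ completes the proof. ∎

### C. Lower Bound on the Region of Attraction

Constants may now also depend on the cost and on $U$. Under Assumption 1,
$$\nu(x)=\sup_{t\ge0}\|A^tx\|$$
is a norm with $\nu(Ax)\le\nu(x)$. The next two lemmas adapt the saturated deadbeat construction of [1], [12] and the value-function argument of [3], [4].

**Lemma 4.** Under Assumptions 1 and 2, every $x$ admits an admissible input sequence $u^\circ$ whose trajectory satisfies $\nu(x_{jn})\le(\nu(x)-cj)_+$. Moreover,
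$$V_\infty(x)\le C(1+\|x\|)\,\phi(C\|x\|). \tag{15}$$
For $\phi_e$, also $V_\infty(x)\le Ce^{2\nu(x)}$.

*Proof.* Over each block of $n$ steps, use the minimum-norm input that sends the current state $x\neq0$ to $(1-c/\nu(x))_+A^nx$. This input is admissible for small $c$, and its norm is at most $C\min\{1,\nu(x)\}$.

The origin is reached within $C(1+\|x\|)$ steps, each of cost at most $C\phi(C\|x\|)$. This gives (15). Until the origin is reached, $\nu(x_t)\le\nu(x)+C-ct$. Summing a geometric series gives the last claim. ∎

**Lemma 5.** Let Assumptions 1 and 2 hold. For all large $N$, the origin is asymptotically stable under $\pi_N$, and $\operatorname{rad}(N)\to\infty$. If $\phi$ is polynomial-type, then $\operatorname{rad}(N)\ge cN$ for all large $N$.

*Proof.* Let $\hat x_s$ be the optimal prediction from $x$, and let $x^+=\hat x_1$. Appending a zero input to the shifted optimal sequence gives
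$$V_N(x^+)\le V_N(x)-\phi(\|x\|)+\phi(\|A\hat x_N\|).$$
It suffices to show that $\phi(\|A\hat x_N\|)\le\frac12\phi(\|x\|)$ on a suitable sublevel set of $V_N$. The tail costs $W_s=V_{N-s}(\hat x_s)$ satisfy
$$W_{s+1}\le W_s-\phi(\|\hat x_s\|),\qquad W_N=\phi(\|\hat x_N\|).$$

At any fixed level, all predictions lie in a fixed ball. On this ball, both $V_\infty(x)$ and $\phi(\|Ax\|)$ are at most $\gamma\phi(\|x\|)$ for some $\gamma>1$. Hence
$$\phi(\|A\hat x_N\|)\le\gamma^2(1-1/\gamma)^N\phi(\|x\|).$$
Since $V_N\le V_\infty$ and the level is arbitrary, the first two claims follow.

For polynomial-type $\phi$, (15) gives $V_\infty(x)\le\Psi(\|x\|)$ with the convex function $\Psi(r)=C(1+r)\phi(r)$. There is $c_1\in(0,1)$ such that $\phi(r)/\Psi'(r)\ge c_1\min\{1,r\}$. Put $\varrho_s=\Psi^{-1}(W_s)\le\|\hat x_s\|$. Convexity gives
$$\varrho_{s+1}\le\varrho_s-c_1\min\{1,\varrho_s\}.$$
On the set $\{V_N\le\Psi(c_1N/2)\}$, which contains the ball of radius $c_1N/2$, it follows that
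$$\varrho_N\le(1-c_1)^{\lfloor N/2\rfloor}\min\{1,\|x\|\}.$$
Therefore $\phi(\|A\hat x_N\|)\le C\Psi(\varrho_N)\le\frac12\phi(\|x\|)$ for large $N$. ∎

*Proof of the lower bound in (7).* Let $r=\nu(x_0)$ be large, and set
$$M=\lceil r^{1/3}\rceil,\qquad L=K_1M,\qquad T=L\lceil K_2\ln r\rceil,$$
where $K_1,K_2$ are large integers. Assume $N>T$. We show that $V_\infty$ contracts over $L$ closed-loop steps.

All states below are reached from $x_0$ within $T+L=o(r)$ steps. Since $\nu$ is $A$-invariant for (5), they satisfy $\nu(x)=r+o(r)$ and $\|x\|\ge r/4$. Consequently,
$$\ell(x,u)=\big(1+O(e^{-r/4})\big)E(x),\qquad E(x):=Qe^{2\|x\|}.$$
Let $\Omega(x)=Ce^{2\nu(x)}\ge V_\infty(x)$. For $L\le T'\le T+L$ and $0<\lambda\le1$, define along the trajectory from $x$
$$J_{T',\lambda}(u)=\sum_{t<T'}E(x_t)+\lambda\Omega(x_{T'}),\qquad F(u)=\sum_{t<L}E(x_t).$$
Write $J^*_{T',\lambda}(x)$ for the minimum of $J_{T',\lambda}$. Then $V_\infty(x)\le(1+Ce^{-r/4})J^*_{T',1}(x)$.

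*Step 1: A mixing inequality.* We claim that there is a constant $\Gamma\ge1$ such that, for every admissible $u$,
$$J^*_{T',\lambda}(x)\le\Gamma F(u)+\tfrac14J_{T',\lambda}(u). \tag{16}$$
The function $\theta\mapsto\|\Lambda_\theta x\|$ is $\pi$-periodic, has maximum $\nu(x)$, and has second derivative $O(r)$. By (R1) in Lemma 2(1), applied with $M$ in place of $N$,
$$\max_{t<M}\|A^tx\|\ge\nu(x)-Cr/M^2\ge\nu(x)-CM.$$
Inputs change these norms by at most $CM$, so $F(u)\ge e^{2\nu(x)-CM}$.

Abbreviate $J=J_{T',\lambda}$. The sequence $u^\circ$ of Lemma 4 satisfies $F(u^\circ)\le Ce^{2\nu(x)}$ and $(J-F)(u^\circ)\le Ce^{2\nu(x)-cL}$. For large $\Gamma$ and $K_1$, therefore,
$$F(u^\circ)\le\Gamma^MF(u),\qquad(J-F)(u^\circ)\le4^{-M}F(u).$$
By Hölder's inequality, both $F$ and $J-F$ are log-convex in the input. At the admissible input $(1-1/M)u+u^\circ/M$, they are thus at most $\Gamma F(u)$ and $\frac14J(u)$, respectively. This proves (16).

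*Step 2: The end of the horizon has little influence.* By (16), a minimizer spends at least the fraction $3/(4\Gamma)$ of its cost in the first $L$ steps. Apply the principle of optimality $T/L$ times. For large $K_2$, the terminal term of a minimizer of $J_{T,\lambda}$ is at most $r^{-3}J^*_{T,\lambda}$. Hence
$$J^*_{T,2\lambda}\le(1+r^{-3})J^*_{T,\lambda}\qquad(\lambda\le1/2).$$
Start at $\lambda=2^{-\lceil6r\rceil}$, where $\lambda\Omega\le1$, and double until $\lambda=1$. This gives
$$J^*_{T,1}(x)\le(1+Cr^{-2})\Big(1+\min_u\sum_{t<T}E(x_t)\Big).$$
Since $N>T$, for large $r$ we conclude that
$$\max\{V_\infty(x),J^*_{T,1}(x)\}\le(1+1/r)V_{N-1}(x) \tag{17}$$
at every state $x$ reachable from $x_0$ within $L$ steps.

*Step 3: Contraction.* Let $\ell_k$ be the closed-loop stage costs. We have $V_{N-1}(x_{k+1})=V_N(x_k)-\ell_k$, so (17) gives $V_\infty(x_{k+1})\le(1+1/r)V_\infty(x_k)-\ell_k$. Since $L=o(r)$,
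$$V_\infty(x_L)+\sum_{k<L}\ell_k\le(1+o(1))V_\infty(x_0). \tag{18}$$
Let $u$ consist of the $L$ closed-loop inputs followed by a minimizer for $J^*_{T,1}(x_L)$. By (17) and (18), $J_{T+L,1}(u)\le(1+o(1))V_\infty(x_0)$. Inequality (16) then yields $\sum_{k<L}\ell_k\ge V_\infty(x_0)/(2\Gamma)$. Substituting into (18),
$$V_\infty(x_L)\le\Big(1-\frac1{4\Gamma}\Big)V_\infty(x_0).$$
This holds whenever $r\ge r_0$ and $N\ge Cr^{1/3}\ln r$, for some fixed $r_0$.

Finally, $\phi_e(\nu(x)/2)\le V_\infty(x)\le Ce^{2\nu(x)}$. So $\nu$ stays below $2\nu(x_0)+C$ at the ends of successive blocks. If $\|x_0\|\le c(N/\ln N)^3$, the contraction can be repeated until $\nu<r_0$. For large $N$, Lemma 5 then gives convergence to zero. ∎

### D. Polynomial-Type Costs

*Proof of Theorem 4.* By Lemma 5, it suffices to show that every trajectory enters the open ball of radius $cN$.

Let $\Pi$ be the spectral projection of $A$ for the eigenvalues of modulus one. Along every trajectory, eventually $\|x_t-\Pi x_t\|\le C_2$, where $C_2$ does not depend on $N$ or $x_0$. The limit points of $(A^t)$ form a compact group $G$ with identity $\Pi$, and $A\Pi\in G$. Using its Haar probability measure, define
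$$\bar V_N(x)=\int_GV_{N-1}(Sx)\,dS.$$
Then $\bar V_N\ge0$ and $\bar V_N(Ax)=\bar V_N(x)$.

We claim that, for large $N$, the function $\bar V_N$ decreases by at least one over $n$ closed-loop steps from every $x$ with $\|x\|\ge cN$ and $\|x-\Pi x\|\le C_2$. Since $\bar V_N\ge0$, this proves the theorem.

Suppose the claim fails along $N_j\to\infty$ at states $x^j$ of norm $r_j\ge cN_j$. Pass to a subsequence with $x^j/r_j\to e$, a unit vector in the range of $\Pi$. The convex functions
$$v_j(x)=\frac{V_{N_j-1}(r_jx)}{N_j\phi(r_j)}$$
satisfy $0\le v_j(x)\le C(1+\|x\|)^p$, as the zero input shows. A further subsequence converges locally uniformly to a convex function $v$ with $v(0)=0$. This limit has three properties.

*(a) It is differentiable.* For $x$ in a bounded set, all predictions from $r_jx$ have norm $O(r_j)$. On that ball, the Hessian of $\phi(\|\cdot\|)$ is $O(\phi(r_j)/r_j^2)$ by (2). Using the optimal input for $r_jx$ at the two neighboring states gives
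$$v_j(x+h)+v_j(x-h)-2v_j(x)\le C\|h\|^2$$
on bounded sets. Hence the convex functions $v_j$ and $v$ are differentiable. Convergent differentiable convex functions with a differentiable limit have locally uniformly convergent gradients [13, Theorem 25.7], so $\nabla v_j\to\nabla v$.

*(b) It is invariant.* On the same sets, $0\le V_{N_j}-V_{N_j-1}\le C\phi(r_j)$. Divide the Bellman equation
$$V_N(x)=\phi(\|x\|)+\min_{u\in\mathbb U}\{u^\top Ru+V_{N-1}(Ax+Bu)\} \tag{19}$$
by $N_j\phi(r_j)$ and pass to the limit. This gives $v=v\circ A$, and hence $v=v\circ S$ for $S\in G$. The rescaled functions $\bar V_{N_j}$ therefore also converge to $v$, together with their gradients.

*(c) It satisfies $v(e)>0$.* We have $\inf_t\|A^te\|>0$. So every prediction from $r_je$ has norm at least $c'r_j$ for the first $c'N_j$ steps, for some $c'>0$. By (2), $v_j(e)$ is bounded below by a positive constant.

By (b), (c) and convexity, $\lambda:=\nabla v(A^ne)\ne0$. Put $\mu_j=N_j\phi(r_j)/r_j\to\infty$. For $k<n$, the closed-loop states satisfy $x_k^j/r_j\to A^ke$. After subtracting a constant and dividing by $\mu_j$, the function minimized in (19) converges uniformly on $\mathbb U$ to $\nabla v(A^{k+1}e)^\top Bu$. The normalized increment of $\bar V_{N_j}$ has the same limit as a function of $u$.

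Invariance gives $\nabla v(A^{k+1}e)=(A^\top)^{n-k-1}\lambda$. Summing over $k$, we obtain
$$\frac{\bar V_{N_j}(x_n^j)-\bar V_{N_j}(x^j)}{\mu_j}\longrightarrow-U\sum_{l=0}^{n-1}\big\|B^\top(A^\top)^l\lambda\big\|_1.$$
The limit is negative by controllability. Since $\mu_j\to\infty$, this contradicts the failure of the claim. ∎

## V. EXAMPLE

We illustrate the mechanism by hand; no simulation is used in this paper. Take $\epsilon=0.08$, $\beta=0.01$ and $\omega=\pi(\sqrt5-1)/2$. Let $\mathsf R_\theta$ be planar rotation by $\theta$, and put $W=(I+0.08\,oo^\top)^{1/2}$ with $o=(1,0,1,0)^\top$. In Euclidean coordinates, the basic plant is
$$A=W\operatorname{diag}(\mathsf R_\omega,\mathsf R_{3\omega})W^{-1},\qquad B=W(1,0,0.01,0)^\top,$$
and $\|A^t\|<1.08$ for all $t$.

For large $N$, far out in the cone, the controller attacks one of the three peaks of $|\operatorname{Re}(y+z)|$ at a time. By the averages in Step 3 of Lemma 3, the mean change per step is, to leading order,
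$$U\Big(-\frac2\pi+\frac{2\beta}{3\pi}\Big)\ \text{ for that peak},\qquad U\Big(\frac1\pi+\frac{2\beta}{3\pi}\Big)\ \text{ for each of the other two}.$$
The controller does lower the peak it attacks. The three changes nevertheless sum to $2\beta U/\pi>0$, so all three peaks rise as they take turns being the highest.

## VI. CONCLUSION

We have shown that the state-independent horizon obtained from an exponential stage cost does not extend to Lyapunov-stable plants with $\|A\|\le1+\epsilon$, for any $\epsilon>0$. On the resonant plant, long horizons lead to almost sure divergence under Gaussian noise, even with consistent learning. Polynomial-type costs always admit a state-independent horizon under Assumption 1.

The counterexample uses box constraints and an exact $1{:}3$ resonance. We do not know whether nonresonant plants can fail in the same way, or whether the logarithm in (7) is necessary.

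## APPENDIX

### Proof of Lemma 2

*Part 1.* Since $\omega/\pi$ is badly approximable, there is $a\in(0,1]$ with
$$\operatorname{dist}\big(l\omega,\tfrac\pi3\mathbb Z\big)\ge a/|l|\qquad(l\ne0). \tag{20}$$
Dirichlet's theorem gives a reduced fraction $p/l$ with $1\le l\le N$ and $|l\omega/\pi-p|\le1/N$. Bad approximability forces $l\ge cN$. Modulo $\pi$, any $l$ consecutive multiples of $\omega$ are within $\pi/N$ of the $l$ points of a translate of $\frac\pi l\mathbb Z$. This proves (R1) with $q=N$.

By (9) and (20), distinct high times are at least $cN$ apart. Call two high times $t,t+l\in[1,L+N]$ a *tied pair* if $1\le l<N$ and $|h_t-h_{t+l}|\le\tau$. We show that there are at most $C$ tied pairs, with $C$ independent of $L$.

For a tied pair, $e_l:=\delta_{t+l}-\delta_t$ is the signed distance from $l\omega$ to $\frac\pi3\mathbb Z$, and
$$a/N\le|e_l|\le C/N.$$
By (20), the values of $l$ with this property are $cN$ apart, so there are at most $C$ of them. The pair $(l,\zeta_t)$ determines $\zeta_{t+l}$. For fixed $l$ and $\zeta_t=\zeta$, (9) gives $h_t-h_{t+l}=\Delta(\delta_t)$, where
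$$\Delta(\delta)=\cos3\delta-\cos3(\delta+e_l)+\operatorname{Re}\big(\xi\zeta e^{i\delta}-\xi\zeta'e^{i(\delta+e_l)}\big)$$
and $\zeta'$ is fixed. For $|\delta|\le C/N$ and large $N$,
$$|\Delta'(\delta)|\ge4|e_l|-2|\xi|\ge2a/N.$$
Two tied pairs with the same $(l,\zeta)$, starting at $t\ne t'$, would therefore satisfy
$$|\delta_t-\delta_{t'}|\le\tau N/a=a/(4L).$$
But (20) gives $|\delta_t-\delta_{t'}|\ge a/(2L)$. So each $(l,\zeta)$ occurs at most once, which proves the bound on the number of tied pairs.

At most $CN$ windows contain a tied pair, and $CN\le\eta L$ if $K$ is large. In every other window, the maximizer is the only leading time. The set of high times in the window changes at most $CL/N$ times. Cut the range of steps at these changes, and discard the pieces whose windows contain a tied pair. The maximizer is constant on each remaining piece, and $CL/N\le L/\sqrt N$ for large $N$. This proves (R2).

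*Part 2.* All constants here are absolute. Modulo $\pi$, any $q$ consecutive multiples of $\omega$ are within $\pi/P\le\pi/q$ of the $q$ points of a translate of $\frac\pi q\mathbb Z$. Since $N\ge q$ for large $q$, (R1) holds with $D=2\pi$.

Put $\sigma_k=q\theta_0/\pi+k/P$. In the window at step $k$,
$$\theta_t=\frac\pi q\big(\sigma_k+tp+O(a)\big),$$
and $tp$ runs through all residues modulo $q$. The label $e^{2\pi ij/3}$ corresponds to $\alpha_t\equiv2\pi j/3\pmod\pi$. For $j=0,1,2$, define
$$\chi_j(\sigma)=q^2\operatorname{Re}(\xi e^{2\pi ij/3})-\frac{9\pi^2}2\operatorname{dist}\Big(\sigma-\frac{2jq}3,\mathbb Z\Big)^2.$$
Expand the formula for $s_tg(\theta_t)$ from Lemma 1, using $|\xi|\le a/q$ and $|\delta_t|\le C/q$. For large $q$, this gives two facts:

- Some time in the window has $q^2(h_t-1)\ge\chi_j(\sigma_k)-Ca$.
- Every high time in the window with label $e^{2\pi ij/3}$ has $q^2(h_t-1)\le\chi_j(\sigma_k)+Ca$.

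Thus, if the three numbers $\chi_j(\sigma_k)$ are pairwise more than $(2C+1)a$ apart, every leading time has the label of the largest.

Since $3\nmid q$, the shifts $2jq/3$ differ by $\pm1/3$ modulo one. Each difference $\chi_j-\chi_{j'}$ is therefore continuous, periodic and piecewise linear. It has two pieces per period, with slopes of modulus at least $3\pi^2$. So the separation fails only on $O(1)$ intervals per period, of total length $O(a)$.

For $0\le k<L$, the numbers $\sigma_k$ cover at most one period, in steps of $1/P$. At most $CaL+C$ steps are therefore exceptional. The others form $O(1)$ intervals, on each of which the order of the $\chi_j$ is constant. Choosing $a$ small in terms of $\eta$ proves (R2). ∎

### Proof of Corollary 1

The lifted closed loop has the form (6). Its disturbance combines the Gaussian noise and the dither, so it satisfies the hypotheses of Theorem 2. It remains to prove that the estimates are consistent.

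Let $X_t=(x_t,u_t)$, and fix a unit vector $(\lambda_1,\lambda_2)\in\mathbb R^4\times\mathbb R$. Condition on the history through $(x_{t-1},u_{t-1})$. Then
$$|\lambda_1^\top x_t+\lambda_2u_t|\ge c$$
with probability at least $c$, uniformly in the unit vector. If $\|\lambda_1\|\ge1/2$, this follows from the fresh Gaussian noise and the boundedness of $u_t$. Otherwise $|\lambda_2|\ge1/2$, and it follows from the fresh dither.

Let $G_t=\sum_{s<t}X_sX_s^\top$. By Azuma's inequality, the quadratic form of $G_t$ in any fixed unit direction is at least $ct$, except with probability $e^{-c't}$. Almost surely $\|X_t\|=O(t)$, so $\|G_t\|=O(t^3)$. A $t^{-3}$-net of the unit sphere has polynomial size. A union bound and the Borel–Cantelli lemma give $\lambda_{\min}(G_t)\ge ct/2$ for all large $t$, almost surely.

By [14, Theorem 1], least squares with Gaussian innovations is strongly consistent if $\lambda_{\min}(G_t)\to\infty$ and $\ln\lambda_{\max}(G_t)=o(\lambda_{\min}(G_t))$. Both conditions hold. Regularization with a fixed weight $\varsigma>0$ multiplies the estimate by $G_t(G_t+\varsigma I)^{-1}\to I$, so consistency is preserved. ∎

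### Proof of Proposition 1

*Part 1.* Let $b=(1,\beta)$, $k_1=1+\epsilon(1+\beta)$ and $k_3=1+\epsilon(1+\beta)/\beta$. Then
$$\langle(y,z),b\rangle=k_1\operatorname{Re}y+k_3\beta\operatorname{Re}z.$$
The $A$-invariant form $\mathcal V(y,z)=k_1|y|^2+k_3|z|^2$ therefore satisfies
$$\mathcal V(Ax+bu)-\mathcal V(x)=\|Ax+bu\|^2-\|Ax\|^2.$$
For $u=\pi_1(x)$, comparison with the zero input shows that the right side is negative unless $u=0$. If $\pi_1(x)=0$, first-order optimality gives $\langle Ax,b\rangle=0$. Since the four eigenvalues are distinct, $\langle A^tx,b\rangle=0$ for all $t\ge1$ forces $x=0$. LaSalle's principle gives the claim.

*Part 2.* Take a basic plant with $\omega/\pi$ badly approximable, and let $N_0$ be the constant of Theorem 1 for its $\kappa$-step lift. Define a second plant on $\mathbb R\times\mathbb C$ by
$$\|(\mu,y)\|^2=\mu^2+|y|^2+\epsilon(\mu+\operatorname{Re}y)^2,\qquad A'=\operatorname{diag}(1,e^{i/(\kappa N_0)}),\qquad b'=(-\beta,1).$$
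It is controllable, and all powers of $A'$ have norm at most $1+\epsilon$. For $0\le l\le\kappa N_0$,
$$\langle(1,0),A'^lb'\rangle\ge\epsilon(\cos1-1/4)>0.$$

Let $N\le N_0$. If $y$ stays in a fixed bounded set and $\mu$ is large, every partial derivative of the lifted objective is therefore positive throughout the constraint set. The MPC then applies the constant input $-U$. Under this input, $y$ stays bounded and $\mu$ increases by $\beta U$ per step. By induction, the trajectory from $(\mu,0)$ diverges for large $\mu$.

Now take the orthogonal direct sum of the two plants, with separate inputs. If the state lies in one summand and $R$ is diagonal, the optimal inputs to the other summand are zero, because nonzero values only increase the cost. The first summand supplies an unbounded trajectory for $N\ge N_0$, and the second does so for $N\le N_0$. ∎

### Proof of Corollary 2

The index $\iota(r)$ is the average of $k-1$ with weights $ka_kr^{k-1}$, so Assumption 2 holds. This average is bounded if $\phi$ is a polynomial, and tends to infinity otherwise. Theorem 4 shows that statement 1 implies statement 2, which clearly implies statement 3. Proposition 1(2), with $\kappa=1$, shows that statement 3 implies statement 1. ∎
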